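# Sort or Shuffle? Tight Pass Bounds for Minimum Cost Submodular Cover with Cost-Bounded Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many passes are needed for monotone Minimum cost Submodular Cover (MSC) on $n$ elements when costs are arbitrary, the oracle evaluates only elements in hand, and the stored elements may never cost more than $R$ times the optimum. The target is a $1-\epsilon$ fraction of the threshold, where $1/n\le\epsilon\le1/2$. Put $\ell=\ln(1/\epsilon)$, and let $R$ be any fixed factor larger than the greedy ratio $1+\ell$. The answer is $\Theta((n\ell)^{1/2})$ passes for a worst-case order and $\Theta((n\ell)^{1/3})$ for a stream sorted by increasing cost. If each pass is shuffled independently and the error probability is $1/n$, it is $\Theta(\ell\log n)$ expected passes. For sorted streams we also obtain the trade-off $\Theta((n\ell^2/R)^{1/3})$ for all larger $R\le n/(8\ell)$. Our algorithms never discard a stored element and use near-linear query complexity. The lower bounds allow randomization, deletions and unlimited side memory.

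**Keywords:** Submodular Cover, Streaming Algorithm, Pass Complexity, Lower Bound

## 1 Introduction

An instance of MSC consists of a ground set $V$ of size $n$, a monotone submodular function $f$, positive additive costs $c$, and a threshold $0<T\le f(V)$. One seeks a cheapest set of value at least $T$. Its cost is denoted by $\mathsf{opt}$.

In applications such as data summarization, the cost of an element is the space it occupies. Crawford [4] therefore measures the memory of a streaming algorithm by the total cost of the elements it stores. Her algorithm MULTI stores cost $O(\mathsf{opt}/\epsilon^2)$, but its number of passes grows with $\log(\mathsf{opt}/c_{min})$, which is not bounded in terms of $n$.

Tran, Pham, Trung and Nguyen [13] remove this dependence. Their algorithm StrMSC sorts $V$ by cost and reads the scale of $\mathsf{opt}$ off the shortest feasible prefix $S^0$. It then finds a $(1/\epsilon,1-\epsilon)$-bicriteria solution in $O(\frac1\epsilon\log\frac n\epsilon)$ passes. However, the sorting phase stores the ground set, and even $S^0$ may cost about $n\cdot\mathsf{opt}$.

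This raises the question studied here. *If the stored elements must stay cheap, can the sorting phase be replaced? And how much would it help to receive the stream already sorted?*

**Our contributions** answer both parts. Let $1/n\le\epsilon\le1/2$, $\ell=\ln(1/\epsilon)$ and $R_0=(1+7\eta)(1+\ell)$, where $\eta>0$ is an arbitrarily small constant. The task is to reach value $(1-\epsilon)T$ while never storing cost above $R\cdot\mathsf{opt}$. Queries are restricted to the stored elements and the arriving one.

- **Arbitrary order.** For $R=R_0$, a deterministic algorithm takes $O(\sqrt{n\ell})$ passes (Theorem 1). This is optimal even if $R$ is an arbitrarily large function of $n$ (Theorem 4). Under such a storage bound, computing the scale used by StrMSC takes $\Omega(n)$ passes (Corollary 1).
- **Sorted order.** For $R_0\le R\le n/(8\ell)$, the optimal number of passes is $\Theta((n\ell^2/R)^{1/3})$ (Theorems 2 and 4). For fixed $\epsilon$, the factor $n$ paid by $S^0$ is thus unavoidable, up to a constant, with constantly many passes.
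- **Shuffled order.** If every pass has an independent random order, $O(\ell\log n)$ expected passes suffice for $R=R_0$ with error probability $1/n$. This is optimal at that error probability (Theorems 3 and 4).

So sorting changes the exponent from $1/2$ to $1/3$, whereas shuffling restores a logarithmic number of passes for fixed $\epsilon$.

The main idea is that an algorithm may store an expensive element only after learning that the cheaper ones do not suffice. Our algorithms maintain a lower estimate of $\mathsf{opt}$, and they charge each pass either to a gain in value or to a large advance of that estimate. The hard instances force a long chain of such deductions, presented in the wrong order.

**Organization.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 gives the algorithms and their analysis. Section 5 proves the lower bounds, and Section 6 concludes.

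## 2 Related Works

Wolsey [14] analyzed the greedy algorithm for MSC, and Goyal *et al.* [8] studied its bicriteria form. When stopped at value $(1-\epsilon)T$, greedy stores cost at most $(1+\ell)\mathsf{opt}$ and uses $O(n)$ passes. We know of no better earlier pass bound that is independent of the costs and has comparable storage. Threshold greedy [2] selects many elements per pass, and our regular purchases follow that rule. Taking very cheap elements outright and ignoring very expensive ones is the preprocessing of Ran *et al.* [12], which StrMSC adapts. We apply it in a moving window.

For unit costs, Norouzi-Fard *et al.* [11] gave a single-pass bicriteria algorithm that takes a memory budget as input. They also proved space lower bounds for exact covers. The closest work is Crawford's [4], which also treats non-monotone functions. She showed, using two instances that agree until the last element, that one pass cannot keep storage proportional to $\mathsf{opt}$. Our lower bounds extend this indistinguishability idea to many passes.

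Streaming set cover has tight trade-offs when space is measured by the dimensions of the set system [1,3,5]. Those results do not bound storage by the unknown optimum. Etgar *et al.* [6] study a related difficulty in triangle counting, where the permitted space depends on the unknown answer. Independently shuffled passes were used for submodular maximization by Feldman *et al.* [7].

## 3 Preliminaries

We assume $f(\emptyset)=0$ and write $f(X|S)=f(S\cup X)-f(S)$. An optimal solution is denoted by $O^*$.

**Streaming model.** The algorithm knows $n,T,\epsilon$ and holds a set $H$, initially empty. Each step presents an element $e$ with its name and cost. The algorithm may query subsets of $H\cup\{e\}$, and it then replaces $H$ by one of these subsets. Its output is the final $H$. It also has *side memory*, in which a word holds a name or a real number. Remembering a name does not allow querying that element.

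A run is **$R$-good** if it ends with $f(H)\ge(1-\epsilon)T$ and satisfies $c(H)\le R\cdot\mathsf{opt}$ throughout. In particular, it returns an $(R,1-\epsilon)$-bicriteria solution. A stream is *sorted* if its fixed order is non-decreasing in cost. It is *shuffled* if each pass uses an independent uniform permutation.

Throughout, $\eta\in(0,1/20]$ is fixed, $n$ is sufficiently large, and constants in upper bounds may depend on $\eta$. Unless stated otherwise, $1/n\le\epsilon\le1/2$. We will use the inequality $(1+\eta)/(1-4\eta)\le1+7\eta$.

**Purchases.** Our algorithms replace $f$ by $\min\{f,T\}$, which is again monotone and submodular. They hold a single set $S$, and to *buy* an element is to add it to $S$ permanently. They halt as soon as the residual $r(S)=T-f(S)$ is at most $\epsilon T$. Submodularity and monotonicity give

$$\sum_{o\in O^*}f(o|S)\ge r(S),\tag{1}$$

$$f(e|S)-f(e|S')\le f(S')-f(S)\qquad\text{for }S\subseteq S'.\tag{2}$$

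The *progress* of a purchase is $f(e|S)/r(S)$.

**Lemma 1.** *The total progress is at most $1+\ell$. Hence the purchases with $c(e)r(S)/f(e|S)\le\alpha\cdot\mathsf{opt}$ cost at most $\alpha(1+\ell)\mathsf{opt}$ in total.*

*Proof.* The last purchase has progress at most 1. Every other purchase has progress at most $\ln(r(S)/r(S\cup\{e\}))$, and these terms sum to at most $\ell$. A purchase of the stated kind costs at most $\alpha\cdot\mathsf{opt}$ times its progress. □

## 4 Proposed Algorithms

### 4.1 Arbitrary and Sorted Streams

**Algorithm description.** Algorithm 1 maintains a number $L\le\mathsf{opt}$ and works in stages. A stage begins with a *jump*, which raises $L$ across an arbitrarily wide range of costs. It continues with *sweeps*, which buy elements and raise $L$ until everything that the jump crossed is cheap enough to buy.

For arbitrary streams, put $R=R_0$ and $k=\lceil\sqrt{n/\ell}\rceil$. For sorted streams, let $R_0\le R\le n/(8\ell)$ and put $k=\lceil(n/(R\ell))^{1/3}\rceil$. In both cases define

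$$\sigma=\frac{\eta^2R}{9(1+\ell)},\qquad M=\sigma k.$$

Then $\eta^2/9\le\sigma\le n/2$ and $k\le n$. Also $M=\Omega((n/\ell^2)^{1/3})$, so $M\ge n^{1/4}$.

```
Algorithm 1 (halts as soon as r(S) ≤ εT)
 1: S ← ∅, L ← 0
 2: loop                                        // one stage
 3:    perform a jump; L0 ← L
 4:    repeat Sweep until one that began with L ≥ n·L0/σ has ended

Sweep (one pass)
 5: r ← r(S), μ ← ML, x ← 0
 6: foreach arriving e ∉ S with c(e) ≤ ML do
 7:    p ← c(e)·r / f(e|S)                      // ∞ if f(e|S) = 0
 8:    if p ≤ (1+η)L then buy e                 // regular
 9:    else if c(e) ≤ σL/n then buy e           // cheap
10:    else if p ≤ ML, c(e) ≤ σL and x < σL then
11:       buy e; x ← x + c(e)                   // speculative
12:    else μ ← min{μ, p}
13: L ← max{L, μ·r(S)/r}
```

*The jump for arbitrary streams.* Rank the elements by cost, breaking ties by name. Divide the ranking into $O(n/k)$ consecutive blocks of at most $k$ elements each; the proof of Theorem 1 shows how. Initially the first block is current.

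In one pass, find the lowest-ranked element $e^*$ of the current block with $f(e^*|S)\ge r(S)/k$. If there is none, let $e^*$ be the last element of the block and make the next block current. Set $L\leftarrow\max\{L,c(e^*)\}$.

*The jump for sorted streams.* Put $m=\lfloor\eta Rk\rfloor$, so that $m\ge\eta Rk/2$. Let $\bar r$ be the largest number $T2^{-i}$, with $i$ an integer, that is at most $r(S)$. Call $e$ *heavy* if $f(e|S)\ge\bar r/(3k)$ at the start of the jump. In one pass, find the cost $B$ of the first heavy element, with $B=\infty$ if there is none.

In a second pass, process the first $mk$ elements outside $S$, or all of them if there are fewer. For each such $e$:

1. Set $L\leftarrow\max\{L,\min\{B,kc(e)\}\}$. If $kc(e)>B$, end the jump.
2. Buy $e$ if $f(e|S)\ge\bar r/(3mk)$.
3. End the jump if its total gain has reached $\bar r/(3k)$.

**Theoretical Analysis.** We first analyze the sweeps.

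**Lemma 2.** *Suppose that every jump leaves $0<L\le\mathsf{opt}$. Then:*

*(a) Sweeps preserve $L\le\mathsf{opt}$, and their purchases cost at most $(1-2\eta)R\cdot\mathsf{opt}$ in total.*

*(b) After a completed stage, $L\ge2L_0$ and $S$ contains every element of cost at most $L_0$.*

*(c) The first $\tau$ stages contain $O(\tau+k\ell)$ sweeps, which make $O(n\log n)$ queries in total.*

*Proof.* (a) At the end of a sweep, every $e$ satisfies $f(e|S)\le c(e)r/\mu$. For rejected elements this follows from line 12 and submodularity. For skipped elements outside $S$ it follows from $c(e)>ML\ge\mu$ and $f(e|S)\le r$. By (1), $\mu\, r(S)/r\le\mathsf{opt}$.

By Lemma 1, regular purchases cost at most $(1+\eta)(1+\ell)\mathsf{opt}\le(1-4\eta)R\cdot\mathsf{opt}$. The other purchases of a sweep cost at most $3\sigma L$.

Call a sweep *busy* if it gains more than $\eta r/4$. There are at most $4(1+\ell)/\eta$ busy sweeps. Since $\mu\ge(1+\eta)L$, every other completed sweep multiplies $L$ by at least $(1+\eta)(1-\eta/4)\ge1+\eta/2$. The starting values of $L$, summed over all sweeps, are therefore at most

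$$\Big(\frac{4(1+\ell)}\eta+\frac2\eta+1\Big)\mathsf{opt}\le\frac{6(1+\ell)}{\eta}\mathsf{opt}.$$

Multiplying by $3\sigma$ gives $2\eta R\cdot\mathsf{opt}$, which proves (a).

(b) This follows from lines 4 and 9 and from $\sigma\le n/2$.

(c) There are $O(\ell)$ busy sweeps. Every other completed sweep falls into one of three cases.

**Case 1.** It ends with $\mu=ML$. Then it multiplies $L$ by at least $M/2\ge n^{1/4}/2$. This happens $O(1)$ times per stage.

**Case 2.** It ends with $x\ge\sigma L$. Then its speculative purchases gain at least $\sigma Lr/(ML)=r/k$. By Lemma 1, this happens $O(k\ell)$ times.

**Case 3.** It ends with $\mu<ML$ and $x<\sigma L$. The element $e$ attaining $\mu$ was rejected because $c(e)>\sigma L$. Its marginal gain was then $d=c(e)r/\mu>r/k$.

The next sweep starts with values $L',r'$ such that $L'/r'\ge\mu/r$. After $e$ arrives in that sweep, either $e\in S$ or

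$$f(e|S)<\frac{c(e)r'}{(1+\eta)L'}\le\frac d{1+\eta}.$$

By (2), the period spanning these two sweeps has progress at least $\eta/(2k)$, unless the algorithm halts in it. Each purchase lies in at most two such periods, so this case also occurs $O(k\ell)$ times.

Finally, $e$ is queried only when $L\ge c(e)/M$, and it is bought once $L\ge nc(e)/\sigma$. These values differ by a factor $nk\le n^2$. So $e$ is queried in $O(\log n+\ell)=O(\log n)$ sweeps. □

**Theorem 1.** *On a stream in arbitrary order, Algorithm 1 is deterministic and*

- *is always $R_0$-good;*
- *makes $O(\sqrt{n\ell})$ passes and uses $O(\log n)$ words of side memory;*
- *makes $O(n\log n)$ queries.*

*Proof.* **Guarantees.** By induction and Lemma 2(b), all blocks before the current one lie in $S$. So at most $k-1$ elements ranked before $e^*$ have positive marginal gain, and each of these gains is less than $r(S)/k$. By (1), $O^*$ contains an element ranked no earlier than $e^*$. Thus $c(e^*)\le\mathsf{opt}$. Jumps buy nothing, so Lemma 2(a) bounds the cost.

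**Complexities.** A completed stage either finishes a block or puts into $S$ an element whose marginal gain was at least $r(S)/k$. In the latter case its progress is at least $1/k$, by (2). Hence there are $O(n/k+k\ell)=O(\sqrt{n\ell})$ stages, and Lemma 2(c) bounds the sweeps. Each jump makes at most $k$ queries, which is $O(n)$ in total.

It remains to produce the blocks. For fixed $\delta>0$, the deterministic comparison-based summary of Greenwald and Khanna [9] reads $s$ items once, uses $O(\log s)$ words, and returns an item whose rank is within $\delta s$ of any requested rank. We apply it to pairs (cost, name). One pass then splits an interval of $s>k$ elements into two intervals of at least $s/3$ elements each.

The resulting recursion tree has $O(n/k)$ nodes and depth $O(\log n)$. A depth-first traversal, advanced whenever a new block is needed, takes $O(n/k)$ passes, $O(\log n)$ words and no queries. □

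**Theorem 2.** *On a sorted stream, for $R_0\le R\le n/(8\ell)$, Algorithm 1 is deterministic and*

- *is always $R$-good;*
- *makes $O((n\ell^2/R)^{1/3})$ passes and uses $O(1)$ words of side memory;*
- *makes $O(n\log n)$ queries.*

*Proof.* **Guarantees.** When a jump reaches $e$ in its second pass, $r(S)>2\bar r/3$. Fewer than $mk$ earlier elements are outside $S$, and each has marginal gain less than $\bar r/(3mk)$. By (1), the elements of $O^*$ from $e$ onward have marginal gains summing to more than $\bar r/3$.

If one of them is heavy, then $\mathsf{opt}\ge B$. Otherwise there are more than $k$ of them, and $\mathsf{opt}\ge kc(e)$. Thus jumps preserve $L\le\mathsf{opt}$.

A jump buys at most $m$ elements, each of cost at most $L_0/k$, where $L_0$ is its last value of $L$. It therefore spends at most $\eta RL_0$. By Lemma 2(b), all jumps together spend at most $2\eta R\cdot\mathsf{opt}$. Adding the bound of Lemma 2(a) gives $R\cdot\mathsf{opt}$.

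**Complexities.** Consider a completed stage.

- If its jump ends in step 3, its progress is at least $1/(6k)$.
- If its jump ends in step 1, then $L_0\ge B$, so a heavy element is bought during the stage. By (2), the progress is again at least $1/(6k)$.
- Otherwise the jump processes $mk$ elements, or all remaining ones, and each is bought by the end of the stage.

Hence there are $O(k\ell+n/(mk))=O((n\ell^2/R)^{1/3})$ stages, and Lemma 2(c) bounds the sweeps.

An element queried in step 2 is bought during that stage, so step 2 makes at most $n$ queries overall. While $\bar r$ is unchanged, an element that is not heavy cannot become heavy. The search for $B$ can therefore resume at its previous position. Since $\bar r$ takes $O(\ell)$ values, these searches make $O(n\ell)$ queries. □

### 4.2 Shuffled Streams

**Algorithm description.** As in secretary algorithms, we use recent arrivals to set the price of later purchases. Each arrival is remembered for a time proportional to its marginal gain. This allows the price to change many times within one pass. Put

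$$D=\lceil4\ln n\rceil,\qquad K=4D/\eta,\qquad h=\eta/(10K),\qquad N=\lfloor\eta n\rfloor.$$

The algorithm repeats a round of three passes. Within a round, $r$ is the residual at its start, and $g$ is the gain of the round so far divided by $r$. The *weight* of $e$ is $w(e)=f(e|S)/r$, and its *price* is $p(e)=c(e)/w(e)$. Within a round, weights never increase and prices never decrease.

```
Algorithm 2, one round (halts as soon as r(S) ≤ εT)
// Pass 1
1: B ← least price of an element of weight ≥ h (∞ if none)
2: let e* be an element attaining B
// Pass 2, with arrivals e_1, e_2, ...
3: for t = 1, ..., N do
4:    λ_t ← min{B, D-th lowest price of a valid offer (∞ if fewer)}
5:    if 1/(Kn) ≤ w(e_t) < h then
6:       record an offer of price p(e_t) and class i = ⌊log2(Kn·w(e_t))⌋,
         valid from step t+1 through the first multiple of 2^(i+1)
         that is at least t + 2^(i+1)
7:    call step t active if t > N/2 and g < η
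8:    if t is active, w(e_t) > 0 and p(e_t) ≤ (1+η)λ_t then buy e_t
// Pass 3
9: if λ_t = B < ∞ at some active step and p(e*) ≤ (1+η)B then buy e*
```

An offer consists only of numbers in side memory. An offer of class $i$ and weight $w$ lasts more than $Knw$ steps and fewer than $2^{i+2}$ steps.

**Theoretical Analysis.** In the next two lemmas we condition on the state at the start of a round, and we let the round finish even if the halting condition is met. A subscript $t$ refers to the start of step $t$ of Pass 2. Let $\lambda^*=\mathsf{opt}/(1-4\eta)$.

**Lemma 3.** *With probability at least $1-n^{-2}$, every active step has $\lambda_t\le\lambda^*$.*

*Proof.* We may assume $B>\lambda^*$. Call $e$ *light* if $w_1(e)<h$. Every element whose price is at most $\lambda^*$ at some step is light.

Order $O^*$ arbitrarily. Let $a_o$ be the marginal gain of $o$ with respect to $S_1$ together with the predecessors of $o$, divided by $r$. Then $\sum_o a_o=1$ and $a_o\le w_1(o)$. Moreover $f(Q|S_1)\ge r\sum_{o\in Q}a_o$ for all $Q\subseteq O^*$.

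Let $P$ be the set of light elements of $O^*$ among the first $N$ arrivals. The sum $\sum_{o\in P}a_o$ has mean at most $\eta$ and terms at most $h$. Chernoff bounds hold for sampling without replacement [10], so this sum exceeds $2\eta$ with probability at most $e^{-\eta/(3h)}\le n^{-4}$.

Suppose that the sum is at most $2\eta$ and that $t$ is active. Then

$$\sum_{o\in O^*\setminus P}w_t(o)\ge\frac{f(O^*\setminus P\,|\,S_1)}r-g_t\ge1-3\eta.$$

Elements of price above $\lambda^*$ contribute at most $\mathsf{opt}/\lambda^*=1-4\eta$. So the set $G=\{o\in O^*\setminus P:p_t(o)\le\lambda^*\}$ has weight at least $\eta$. Its members are light, and hence none is among the first $N$ arrivals.

For fixed $t$ and each $s<t$, let $X_s$ indicate that $e_s$ is light, $p_s(e_s)\le\lambda^*$ and $Knw_s(e_s)\ge t-s$. If $X_s=1$, then $e_s$ records an offer of price at most $\lambda^*$ that is valid at $t$. Let $\pi_s$ be the probability that $X_s=1$, given the earlier arrivals. Under the two suppositions above, monotonicity of the weights and $Knh<t-1$ give

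$$\sum_{s<t}\pi_s\ge\frac1n\sum_{o\in G}\lfloor Knw_t(o)\rfloor\ge\eta K-1=4D-1.$$

Given the earlier arrivals, $e^{-X_s}$ has mean at most $e^{-\pi_s/2}$. Hence $\mathbb E\exp\big(\sum_{s<t}(\pi_s/2-X_s)\big)\le1$. By Markov's inequality,

$$\Pr\Big[\sum_{s<t}X_s<D\ \text{ and }\ \sum_{s<t}\pi_s\ge4D-1\Big]\le e^{1/2-D}\le2n^{-4}.$$

A union bound over $t$ finishes the proof. □

**Lemma 4.** *The expected final value $\bar g$ of $g$ is $\Omega(1/\log n)$.*

*Proof.* Fix $t\in(N/2,N]$. Every class $i$ satisfies $2^i\le\eta n/10$, so there are at most $\log_2n$ classes. Put

$$s_i=t-2^{i+2}\ge1,\qquad b_i=\lfloor n/2^{i+4}\rfloor\ge n/2^{i+5}.$$

At the start of step $s_i$, consider the elements that have not yet arrived and have weight at least $2^i/(Kn)$. Let $A_i$ consist of the $b_i$ lowest-priced ones, or all of them if there are fewer. Let $Z_i$ count the members of $A_i$ that arrive in steps $s_i,\dots,t-1$. Given the earlier arrivals, each member does so with probability at most $2^{i+2}/(0.95n)$.

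Call $t$ *typical* if $\sum_iZ_i<D$ and $Z_i\le|A_i|/2$ for all $i$. By Markov's inequality, $t$ is atypical with probability at most

$$\frac{0.27\log_2n}{D}+\sum_i\frac{2^{i+3}}{0.95n}\le\frac18+\frac18.$$

Put $\beta=\eta/(8Kn)$. Call $t$ *calm* if $g_t-g_s\le\beta(t-s)$ for all $s<t$. Call $t$ *productive* if it is typical, calm and active, and $\lambda_t<B$. This is determined before $e_t$ arrives.

At a productive step there are $D$ valid offers of price at most $\lambda_t$. Since $\sum_iZ_i<D$, one of them, say of class $i$, came from an element outside $A_i$. That element was eligible for $A_i$ and had price at most $\lambda_t$ at step $s_i$. Therefore $|A_i|=b_i$, and all members of $A_i$ had price at most $\lambda_t$ at step $s_i$.

By (2) and calmness, each member has since lost weight at most $\beta2^{i+2}=\eta2^i/(2Kn)$. This is at most an $\eta/2$ fraction of its weight, so its price is now at most $(1+\eta)\lambda_t$. At least half of $A_i$ has not yet arrived. The conditional expected increase of $g$ at a productive step is thus at least

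$$\frac1n\cdot\frac{b_i}2\cdot\frac{2^i}{2Kn}\ge\frac1{128Kn}.$$

Hence the expected number of productive steps is at most $128Kn\bar g$. We now bound the other typical steps.

- *Steps that are not calm.* We use the usual rising-sun argument. Take the last such step $t$ and a witness $s$, remove the steps in $(s,t]$, and repeat. Each removed interval has length less than $(g_t-g_s)/\beta$, and these gains are disjoint. The expected number of such steps is at most $\bar g/\beta$.
- *Inactive steps.* A step in $(N/2,N]$ is inactive with probability at most $\bar g/\eta$.
- *Active steps with $\lambda_t=B$.* If $B=\infty$, such a step exists with probability at most $n^{-2}$, by Lemma 3. If $B<\infty$ and such a step exists, then $e^*$ is bought or its price exceeds $(1+\eta)B$. By (2), the round then ends with $g\ge\eta h/2$, which has probability at most $2\bar g/(\eta h)$.

Let $N'=\Theta(n)$ be the number of steps in $(N/2,N]$. Counting typical steps gives

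$$\frac34N'\le128Kn\bar g+\frac{\bar g}\beta+N'\Big(\frac{\bar g}\eta+\frac{2\bar g}{\eta h}+n^{-2}\Big).$$

Therefore $\bar g=\Omega(1/K)$. □

**Theorem 3.** *On a shuffled stream, repeating Algorithm 2 from $S=\emptyset$*

- *is $R_0$-good with probability at least $1-1/n$;*
- *makes $O(\ell\log n)$ passes in expectation and uses $O(\log^2n)$ words of side memory;*
- *makes $O(n\ell\log n)$ queries in expectation.*

*Proof.* **Complexities.** Credit each round with its progress, plus 1 if the algorithm halts in it. The credit is at least the final $g$ of the uninterrupted round. By Lemma 1, the credits sum to at most $2+\ell$. Lemma 4 thus bounds the expected number of rounds by $O(\ell\log n)$. Each round makes $O(n)$ queries.

At any step, the valid offers of one class have $O(1)$ distinct expiry times. It suffices to keep the $D$ lowest prices for each class and expiry time.

**Guarantees.** The probability that the event of Lemma 3 fails in some round is at most $n^{-2}$ times the expected number of rounds, which is below $1/n$. Otherwise every purchase satisfies

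$$c(e)r(S)/f(e|S)\le p(e)\le(1+\eta)\lambda^*\le(1+7\eta)\mathsf{opt},$$

and Lemma 1 applies. □

## 5 Lower Bounds

Algorithms in this section may use randomness, delete elements, and have unlimited time, queries and side memory. The number $R\ge1$ may depend arbitrarily on $n$ and $\epsilon$. We make use of the freedom to choose very large cost ratios.

**Theorem 4.** *The worst-case expected number of passes is*

*(a) $\Omega(\sqrt{n\ell})$ for an algorithm that is $R$-good with probability at least $3/4$ on every instance in every fixed order;*

*(b) $\Omega((n\ell^2/R)^{1/3})$ for an algorithm that is $R$-good with probability at least $3/4$ on every sorted instance with distinct costs, provided $R\le n/(8\ell)$;*

*(c) $\Omega(\ell\log n)$ for an algorithm that is $R$-good with probability at least $1-1/n$ on every shuffled instance.*

All our instances have $T=1$. They consist of disjoint layers $V_1,\dots,V_q$, a special element $z$, and padding elements of zero marginal gain. The function has the form

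$$f(S)=1-\mathbf 1[z\notin S]\prod_{i=1}^q\big(1-\phi_i(S\cap V_i)\big),\tag{3}$$

where each $\phi_i$ is normalized, monotone, submodular and at most 1. Every marginal gain of $f$ is a product of non-negative factors that are non-increasing in $S$. So $f$ is monotone and submodular. We also note that

$$(1-1/k)^q\ge4^{-q/k}\ge2^{-\ell}>\epsilon\qquad\text{if }k\ge2\text{ and }q\le k\ell/2.\tag{4}$$

### 5.1 Fixed Orders

Let $|V_i|=km_i$ for positive integers $m_i$. Define $f_0$ by (3) with

$$\phi_i(X)=\frac{\min\{|X|,m_i\}}{km_i}.$$

For $1\le j\le q$, define $f_j$ by changing only $\phi_j$, to $|X|/(km_j)$. Then $V_j$ is feasible for $f_j$. However, $f_j$ agrees with $f_0$ on all sets with at most $m_j$ elements of $V_j$.

**Lemma 5.** *Let $0\le\epsilon<(1-1/k)^q$. Suppose that $c(z)>Rc(V_j)$ for all $j$, and that any $m_i$ elements of $V_i$ cost more than $Rc(V_j)$ whenever $i>j$. Fix an order in which all of $V_{j+1}$ precedes all of $V_j$ for $y$ indices $j$. An algorithm that is $R$-good with probability at least $3/4$ on each of $f_0,\dots,f_q$ makes at least $y/4$ passes on $f_0$ in expectation.*

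*Proof.* Consider the run on $f_0$. Let $t_i$ be the first step at which $H\cup\{e\}$ contains more than $m_i$ elements of $V_i$, or $\infty$ if there is no such step. At step $t_i$ the arriving element lies in $V_i$, and $H$ already contains $m_i$ elements of $V_i$.

Let $F_j$ be the event that $c(H)>Rc(V_j)$ at the end of some step before $t_j$. With the same random bits, the runs on $f_0$ and $f_j$ coincide before $t_j$. Since $V_j$ is feasible for $f_j$, we get $\Pr[F_j]\le1/4$.

Call $j$ *safe* if the run on $f_0$ is $R$-good and $F_j$ does not occur. Every set without $z$ has value less than $1-\epsilon$, so a good run eventually holds $z$. Thus a safe $j$ has $t_j<\infty$. By the cost assumption, it also has $t_j<t_i$ for all $i>j$.

For each of the $y$ indices, $j$ and $j+1$ are both safe with probability at least $1/4$. In that case a new pass begins in $(t_j,t_{j+1}]$. These intervals are disjoint, because $t_j$ increases along the safe indices. □

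*Proof of Theorem 4(a).* Take $k=\lfloor\sqrt{n/\ell}\rfloor$, $q=\lfloor k\ell/2\rfloor$ and all $m_i=1$. The layers contain at most $n/2$ elements. Give each element of $V_i$ cost $(2Rk)^i$, and give $z$ cost $(2Rk)^{q+1}$. Present the layers in decreasing order of cost. By (4), Lemma 5 applies with $y=q-1$. □

*Proof of Theorem 4(b).* Take $k=\lfloor(n/(R\ell))^{1/3}\rfloor\ge2$, $y=\lfloor k\ell/4\rfloor$ and $q=2y$. If $y=0$, the claimed bound is a constant and is trivial. Otherwise, for $1\le a\le y$, put

$$m_{2a-1}=1,\qquad m_{2a}=\lfloor2Rk\rfloor+1.$$

The layers contain at most $3Rk^2y\le3n/4$ elements.

Let $C=2Rn$. Give $V_{2a}\cup V_{2a-1}$ distinct costs in $[C^a,2C^a)$, with the smaller costs going to $V_{2a}$. Give $z$ cost $C^{y+1}$, and give the padding distinct costs below 1.

Any $m_{2a}$ elements of $V_{2a}$ cost more than $2RkC^a>Rc(V_{2a-1})$. The element $z$, and every element of a later pair, costs more than $R$ times either layer of pair $a$. In the sorted order, $V_{2a}$ precedes $V_{2a-1}$. By (4) and Lemma 5, $y/4=\Omega(k\ell)$ passes are needed. □

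The same construction applies to the first phase of StrMSC. That phase computes the largest cost $b$ in the shortest feasible prefix, which satisfies $b\le\mathsf{opt}\le nb$.

**Corollary 1.** *Suppose that, on every instance in every fixed order, with probability at least $3/4$, an algorithm keeps $c(H)\le R\cdot\mathsf{opt}$ and computes a number $\Lambda\in[b,R\cdot\mathsf{opt}]$. Then its worst-case expected number of passes is $\Omega(n)$.*

*Proof.* Discard $H$, and collect all elements of cost at most $\Lambda$ in one more pass. The resulting run is $nR$-good with $\epsilon=0$. Apply Lemma 5 to the construction of part (a), with $nR$ in place of $R$, $k=2$ and $q=\lfloor(n-1)/2\rfloor$. □

### 5.2 Shuffled Orders

*Proof of Theorem 4(c).* Take $k=\lfloor n^{1/4}\rfloor$, $q=\lfloor k\ell/2\rfloor$ and $d=\lfloor\frac12\log_3n\rfloor$. Each layer $V_i$ has $2k$ elements of cost $(2Rk)^i$. We regard $z$ as layer $q+1$, with cost $(2Rk)^{q+1}$.

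Define $f_0$ by $\phi_i(X)=\min\{|X|,1\}/k$. For $A\subset V_j$ with $|A|=k$, define $f_{j,A}$ by changing only $\phi_j$, to

$$\frac1k\min\big\{k,\ |X\cap A|+\min\{|X\setminus A|,1\}\big\}.$$

The set $A$ is feasible for $f_{j,A}$. This function agrees with $f_0$ on sets that avoid $A$, and on sets with at most one element of $V_j$.

In the run on $f_0$, let $t_j$ be the first step after which $H$ contains an element of layer $j$ or higher. By (4), a good run has $t_1\le\dots\le t_{q+1}<\infty$. Let $E_j$ be the event that $t_{j+1}<\infty$ and at most $d$ steps in $[t_j,t_{j+1}]$ present an element of $V_j$.

Fix the random bits and the shuffles so that $E_j$ holds, and choose $A$ uniformly. Since $d\le k/2$, the set $A$ avoids these at most $d$ elements with probability at least $3^{-d}$. If it does, the runs on $f_0$ and $f_{j,A}$ agree through step $t_{j+1}$. Indeed, queries before $t_j$ contain at most one element of $V_j$, and queries in $[t_j,t_{j+1}]$ avoid $A$.

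The run on $f_{j,A}$ then holds cost at least $2Rc(A)$, so it is not $R$-good. Therefore $3^{-d}\Pr[E_j]\le1/n$, and

$$\Pr\Big[\bigcup_jE_j\Big]\le qn^{-1/2}=o(1).$$

Now put $W=\lfloor\kappa nd/k\rfloor$ for a small constant $\kappa>0$. A given window of $W$ consecutive steps contains at least $d$ arrivals from a given layer with probability at most

$$\binom Wd\Big(\frac{2k}n\Big)^d\le(2e\kappa)^d\le n^{-4}.$$

This also holds for windows that cross a pass boundary. With probability $1-o(1)$, no such window starts in the first $n^2$ steps, for any layer.

So with probability $1-o(1)$, either the run lasts more than $n^2$ steps or $t_{j+1}-t_j\ge W$ for all $j$. It then makes at least $\min\{n,qW/n\}=\Omega(\ell\log n)$ passes. □

## 6 Conclusion

With arbitrary costs and queries restricted to elements in hand, the sorting phase of StrMSC has no substitute that uses both few passes and storage comparable to $\mathsf{opt}$. For fixed $\epsilon$ and storage a fixed factor above the greedy bound, the optimal number of passes is $\Theta(n^{1/2})$ in arbitrary order and $\Theta(n^{1/3})$ in sorted order. Under independent shuffles with error probability $1/n$, it is $\Theta(\log n)$ in expectation.

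Two cases remain open. Our shuffled lower bound needs a small error probability, so constantly many passes might suffice at constant error. Our shuffled algorithm needs a fresh permutation in every round, and we do not know the pass complexity when one random order is reused.
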